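# Distributionally Robust Average-Reward Reinforcement Learning against Stable Adversaries

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite-sample results for distributionally robust (DR) average-reward reinforcement learning with KL or $f_k$ uncertainty keep the adversary's kernels stable either by assumption or by making the radius small. We ask what happens if the radius is arbitrary and the adversary is restricted to *$T$-stable* kernels, those with minorization time at most $T$. For a uniformly ergodic nominal MDP with smallest positive transition probability $\mathfrak p_\wedge$, we give a value iteration that uses $\widetilde O(|\mathbf S||\mathbf A|T^2\mathfrak p_\wedge^{-1}\varepsilon^{-2})$ samples. Against every $T$-stable kernel, its policy earns, up to $\varepsilon$, the best reward that can be guaranteed against all $\widetilde O(T^2/\varepsilon)$-stable kernels. The exponent 2 is the computational threshold: reaching $T^{2-\eta}$ is NP-hard for every $\eta>0$, even with a known nominal kernel. With unlimited computation, the same samples reach $(1+\varepsilon)T$. The main tool is a theorem that replaces anchoring, which leaves the uncertainty set, by a rapidly mixing stationary kernel inside it.

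## 1 Introduction

Reinforcement learning (RL) policies are often trained in a simulator and then run for a long time in a system that differs from it. DR average-reward RL models this by maximizing the worst long-run reward over a ball of kernels around the simulator's kernel.

A long-run average describes a system only if that system reaches its steady state. Chen, Wang and Si [1] point out that a divergence ball around an ergodic kernel can contain kernels with no unique steady state. They exclude these by requiring a radius $\delta\lesssim\mathfrak p_\wedge/m_\vee^2$, where $m_\vee$ is the block length in the nominal Doeblin condition. The radius then has to express two separate beliefs:

- how inaccurate the simulator's transitions may be;
- how slowly the deployed system may mix.

A practitioner may well distrust the transitions and still know that the system settles within $T$ steps. This suggests a question.

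> *Can one keep the radius and discard the slowly mixing kernels instead? What does this cost in samples and in computation?*

The mixing constraint couples all rows of the kernel, so robust dynamic programming does not apply directly. We answer the question in three steps.

First, we prove a stabilization theorem. Whatever average reward a kernel concedes under its most favorable anchor, a state-dependent mixture of that kernel with the nominal one concedes almost as little, and the mixture mixes in polynomial time. This explains what the anchored model of [1] computes at an arbitrary radius.

Second, we give an efficient learning algorithm for every radius. Its policy is evaluated against $T$-stable kernels and compared with the optimum against $\kappa T$-stable kernels. The slack is $\kappa=\widetilde O(\sqrt{m_\vee t_\vee}/\varepsilon)$, where $t_\vee$ is the nominal minorization time and $m_\vee\le t_\vee\le T$.

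Third, we show that the slack is computational and that its exponent is optimal. Exhaustive optimization achieves $\kappa=1+\varepsilon$ from the same data, whereas $\kappa=T^{1-\eta}$ is NP-hard.

We also determine when the mixing constraint is unnecessary. Up to logarithms, the whole ball keeps the nominal mixing time for radii up to $\min\{\mathfrak p_\wedge,1/m_\vee\}$, and in general no further.

Section 2 reviews related work and Section 3 sets up the model. Section 4 states the results, Section 5 describes the hard instances, and Section 6 concludes. All proofs are in the appendices.

## 2 Literature Review

**Table 1.** Samples per state-action pair for policy learning with divergence balls, omitting constants and logarithms. $H$ is the robust bias span as defined in each paper. The last row concerns the new objective and has the slack $\kappa$.

| Condition on the ball | Adversary | Samples | Origin |
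|---|---|---|---|
| $\delta\le\mathfrak p_\wedge/m_\vee^2$ | whole ball | $t_\vee^2\mathfrak p_\wedge^{-1}\varepsilon^{-2}$ | [1] |
| $\delta\le\mathfrak p_\wedge$ | whole ball | $H^2\mathfrak p_\wedge^{-2}\varepsilon^{-2}$ | [2] |
| all kernels irreducible | whole ball | $H^2\varepsilon^{-2-o(1)}$ | [3] |
| $\delta\le\min\{\mathfrak p_\wedge,1/m_\vee\}$ | whole ball | $t_\vee^2\mathfrak p_\wedge^{-1}\varepsilon^{-2}$ | Proposition 4.1, Theorem 4.4 |
| none | stable kernels | $T^2\mathfrak p_\wedge^{-1}\varepsilon^{-2}$ | Theorem 4.4 |

**DR Average-Reward RL:** The closest work is [1], whose sampling model and parameters we use. Lu, Chen and Si [2] allow weakly communicating nominal models at radii that preserve all supports. Roch, Atia and Wang [3] give a model-free method. Yang, Chen and Chi [4] obtain minimax rates for total variation balls of unichain kernels, and Wang and Atia [5] develop a multichain Bellman theory. In all of these, the adversary may use the entire rectangular set.

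**Non-Rectangular Uncertainty:** Robust dynamic programming relies on rectangularity [6], and policy evaluation is NP-hard for general non-rectangular sets [7]. Wang and Si [8] study optimal policies for such sets under the average-reward criterion. We are not aware of earlier work on a set defined by a mixing constraint.

**Designing Rapidly Mixing Chains:** Convex programs have been used to find fast-mixing chains and policies [9, 10]. Our construction builds a chain with one bit of memory and then removes the memory. The idea that collapsing a lifted chain slows it only polynomially is due to Chen, Lovász and Pak [11]. We combine it with a path comparison in the style of [12] and Berger's power inequality [13]. Clipping value functions to control their span comes from Fruit et al. [14], who clip from above, whereas we clip from below. Our reduction places disjoint-path instances in series, a device used for longest paths in [15].

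## 3 Preliminaries

### 3.1 Markov Decision Processes

An MDP has finite state and action spaces $\mathbf S,\mathbf A$, known rewards $r(s,a)\in[0,1]$, and a nominal kernel $P=\{p_{s,a}\}$. Its smallest positive transition probability is $\mathfrak p_\wedge$. Let $\Pi$ be the set of stationary deterministic policies. A controlled kernel $Q$ and a policy $\pi$ induce a matrix $Q_\pi$ and a reward vector $r_\pi$.

For a measure $\nu$, write $\nu[f]=\sum_x\nu(x)f(x)$ and $|\nu|=\nu[1]$. Let $\operatorname{Span}(f)=\max f-\min f$. The letter $C$ denotes absolute constants.

### 3.2 Uniform Ergodicity

The *minorization time* of a stochastic matrix $K$ is
$$t(K)=\inf\{m/\alpha:\ K^m(x,\cdot)\ge\alpha\psi\text{ for all }x,\text{ for some probability vector }\psi\}.$$
When finite, the infimum is attained [1]. Let $t_{\rm mix}(K)$ be the total variation mixing time at distance $1/4$. Theorem 1 of [16] gives
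$$t(K)\le22\,t_{\rm mix}(K)\le 22\log(16)\,t(K).\tag{3.1}$$
Put $t_\vee=\max_{\pi}t(P_\pi)$, which [1] calls $t_{\rm minorize}$. Let $m_\vee$ be the maximum over $\pi$ of the smallest $m$ attaining $t(P_\pi)$.

### 3.3 Distributionally Robust MDPs with Stable Adversaries

Let $D(q\|p)=p[f(q/p)]$ for $q\ll p$. Here $f(w)=w\log w-w+1$ for KL, and $f(w)=(w^k-kw+k-1)/(k(k-1))$ for $f_k$ with $k>1$. Define
$$\mathcal P_{s,a}=\{q\ll p_{s,a}:D(q\|p_{s,a})\le\delta\},\qquad \mathcal P=\prod_{s,a}\mathcal P_{s,a},$$
$$\Gamma_{s,a}(h)=\min_{q\in\mathcal P_{s,a}}q[h],\qquad \mathcal Th(s)=\max_a\{r(s,a)+\Gamma_{s,a}(h)\}.$$

If $t(Q_\pi)<\infty$, the average reward $g_Q^\pi$ is the mean of $r_\pi$ under the stationary law of $Q_\pi$.

**Definition 3.1 (Stable robust average reward).** For $T\ge t_\vee$, let
$$g_T^\pi=\inf\{g_Q^\pi:\ Q\in\mathcal P,\ t(Q_\pi)\le T\},\qquad g_T^*=\max_{\pi\in\Pi}g_T^\pi.$$

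Stability is required under the deployed policy. The nominal kernel is always feasible, and both quantities are nonincreasing in $T$. If every kernel in the ball is $T$-stable under every policy, they are the usual robust average rewards.

The constraint can change the value completely. Take two states with rewards $1$ and $0$, left with probabilities $\zeta\le 1/2$ and $1/2$, and use the $f_2$ ball of radius $1/2$. The adversary can make the second state absorbing, so the usual robust value is $0$ however small $\zeta>0$ is. Yet its leaving probabilities satisfy $q_1\le2\sqrt\zeta$, and $T$-stability forces $q_1+q_2\ge1/T$. Hence $g_T^*\ge1-2T\sqrt\zeta$.

## 4 Stable Adversaries: Algorithms and Complexity Bounds

We observe $n$ independent samples from each $p_{s,a}$. A hat indicates that the empirical kernel replaces $P$.

**Assumption 1.** The nominal kernel is uniformly ergodic, that is, $t_\vee<\infty$.

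We first determine how far a condition on the radius alone can go.

**Proposition 4.1.** Suppose Assumption 1 holds, and let $\iota=\log(em_\vee/\mathfrak p_\wedge)$.

1. We have $t_\vee\le m_\vee^2/\mathfrak p_\wedge$.
2. There is $c>0$, depending only on the divergence, such that $\delta\le c/(m_\vee\iota+\iota^2/\mathfrak p_\wedge)$ implies $t(Q_\pi)\le154\,t_\vee$ for all $Q\in\mathcal P$ and $\pi\in\Pi$.

By part 1, the condition $\delta\le\mathfrak p_\wedge/(8m_\vee^2)$ of [1] always forces $\delta\le1/(8t_\vee)$. Part 2 enlarges the radius to $\min\{\mathfrak p_\wedge,1/m_\vee\}$, up to logarithms. Appendix B proves both parts and shows that neither term in the minimum can be improved beyond logarithms. From now on, $\delta$ is arbitrary.

### 4.1 Stabilization inside the Uncertainty Set

Anchoring replaces a kernel $R$ by $(1-\xi)R+\xi\mathbf 1e_{s_0}^\top$. This mixes quickly but generally leaves the ball. The mixture $(1-\xi)R+\xi P$ stays in the ball, but the Doeblin constant it inherits from $P$ is multiplied by $\xi^{m}$. A state-dependent weight avoids both problems.

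**Theorem 4.2 (Stabilization).** Let $P,R$ be stochastic matrices on $\mathbf S$, with $P^m(x,\cdot)\ge\alpha\psi$ for all $x$. Put $t=m/\alpha$ and let $0<\xi\le1/(4t)$. There is $\theta:\mathbf S\to[0,1]$ such that
$$Q(x,\cdot)=\theta(x)P(x,\cdot)+(1-\theta(x))R(x,\cdot)$$
satisfies
$$t(Q)\le C\,\frac{\sqrt{mt}}{\xi}\log\frac{|\mathbf S|}{\xi}.$$
Its stationary law $\rho$ satisfies $\rho[\theta]\le3\xi t$ and, for every $r\in[0,1]^{\mathbf S}$,
$$\rho[r]\le\xi\max_xV_R(x)+3\xi t,\qquad V_R:=(I-(1-\xi)R)^{-1}r.$$

The proof is in Appendix C. It needs neither reversibility nor a lower bound on stationary probabilities.

Let $V^*$ be the optimal robust value at discount $1-\xi$. The optimal average reward of the model anchored at $s_0$ is $\xi V^*(s_0)$ [1]. The best anchor therefore has the following meaning at every radius.

**Corollary 4.3.** Suppose Assumption 1 holds, $T\ge t_\vee$ and $0<\xi\le1/(4t_\vee)$. With $T_\xi=C\sqrt{m_\vee t_\vee}\,\xi^{-1}\log(|\mathbf S|/\xi)$,
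$$g^*_{T_\xi}-3\xi t_\vee\ \le\ \max_{s_0}\xi V^*(s_0)\ \le\ g_T^*+\xi T.$$

Theorem 4.2 also applies to ordinary MDPs. Suppose the constant-gain optimality equation has a solution of span at most $H$, and just one policy has minorization time $t\le H$. Then some $\varepsilon$-optimal stationary randomized policy has minorization time $\widetilde O(tH/\varepsilon)$ (Appendix C). This is a converse to the familiar bound on the span by the mixing time.

### 4.2 Clipped DR Value Iteration

Define $\mathcal C_Tv(s)=\max\{v(s),\ \max_x v(x)-T\}$. Informally, the agent may move to the best anchor at price $T$. This option has no value against a $T$-stable kernel, because such a kernel has bias span at most $T$.

> **Algorithm 1: Clipped DR Value Iteration**
>
> **Input:** sample size $n$, stability level $T$, accuracy $\varepsilon$.
>
> 1. Form the empirical operator $\widehat{\mathcal T}$.
> 2. Set $\gamma=1-\varepsilon/(16T)$, $J=\lceil16T\varepsilon^{-1}\log(16/\varepsilon)\rceil$ and $h_0=0$.
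> 3. For $j=0,\dots,J-1$, compute $h_{j+1}=\mathcal C_T\widehat{\mathcal T}(\gamma h_j)$.
>
> **Return** $\widehat g=(1-\gamma)\max_sh_J(s)$ and $\widehat\pi(s)\in\arg\max_a\{r(s,a)+\widehat\Gamma_{s,a}(h_J)\}$.

Each iteration solves $|\mathbf S||\mathbf A|$ convex programs, as in ordinary robust value iteration.

**Theorem 4.4.** Suppose Assumption 1 holds. Let $\delta\ge0$, $T\ge t_\vee$, $\varepsilon,\beta\in(0,1)$ and
$$n\ge\frac{192\,T^2}{\mathfrak p_\wedge\varepsilon^2}\log\frac{2|\mathbf S|^2|\mathbf A|}{\beta}.$$
With probability at least $1-\beta$, both of the following hold.

1. With $\kappa=C\sqrt{m_\vee t_\vee}\,\varepsilon^{-1}\log(8|\mathbf S|T/\varepsilon)$, Algorithm 1 satisfies
$$g^*_{\kappa T}-\tfrac34\varepsilon\ \le\ \widehat g\ \le\ g_T^{\widehat\pi}+\tfrac14\varepsilon.$$
In particular, $g_T^{\widehat\pi}\ge g^*_{\kappa T}-\varepsilon$.
2. Every $\widetilde\pi\in\arg\max_\pi\widehat g^{\,\pi}_{(1+\varepsilon/4)T}$ satisfies $g_T^{\widetilde\pi}\ge g^*_{(1+\varepsilon)T}-\varepsilon$.

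The proof is in Appendix D. For a fixed nominal model, $\kappa T$ is nearly linear in $T$, and it is always $\widetilde O(T^2/\varepsilon)$. Under the condition of Proposition 4.1(2), taking $T=154t_\vee$ gives an $\varepsilon$-optimal policy for the usual robust objective.

### 4.3 Computational Lower Bound

The stronger guarantee in part 2 cannot be obtained efficiently.

**Theorem 4.5.** Fix a divergence, $\eta\in(0,1)$, and a radius $0<\delta<D((1,0)\|(\frac12,\frac12))$. For KL this is any $\delta\in(0,\log2)$. Consider known MDPs with transition probabilities in $\{0,\frac12,1\}$, given with an integer $T\ge t_\vee$ in unary.

1. With one action, it is NP-hard to distinguish $g_T^*\le\frac1{10}$ from $g^*_{T^{2-\eta}}\ge\frac9{10}$.
2. With two actions, it is NP-hard to find $\pi\in\Pi$ with $g_T^\pi\ge g^*_{T^{2-\eta}}-\frac13$.

The hard instances have $|\mathbf S|=T^{O(1)}$. On them, Algorithm 1 with constant accuracy reaches the level $O(T^2\log T)$. Thus the exponent 2 is optimal unless $\mathrm P=\mathrm{NP}$.

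## 5 A Hard MDP Family

The two disjoint paths problem asks whether a directed graph has vertex-disjoint paths from $a^+$ to $z^+$ and from $a^-$ to $z^-$, for four distinct terminals. It is NP-complete [17].

We may assume that the sources $a^\pm$ have no incoming edges and the sinks $z^\pm$ have no outgoing edges. Replacing outgoing edges by binary trees makes every out-degree at most two. We may also assume that each path exists separately, and we delete all vertices that lie on no source-to-sink walk. Call the resulting graph $G$.

**Definition 5.1.** Given $G$, integers $L,N,d_1,d_2$ and $b\in(0,\frac12)$, define a chain with root $o$ as follows. All coins are nominally fair.

- **Arms.** An arm consists of copies $G_1,\dots,G_L$ of $G$ and one further vertex, its *nest*. Add edges $z_j^+\to a_{j+1}^+$ and $z_{j+1}^-\to a_j^-$ for $j<L$. Add edges from $z_L^+$ to the nest, from the nest to itself and to $a_L^-$, and from $z_1^-$ to $o$. The *default edge* of a vertex is the first edge of a fixed shortest path to $o$.
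- **Votes.** Each vertex of an arm chooses its outgoing edge by flipping $N$ coins. The state records the vertex, the number of flips and the number of heads. One further deterministic step takes the non-default edge if it exists and at least $(1+b)N/2$ heads occurred. Otherwise it takes the default edge.
- **Root.** From $o_i$, where $o_0=o$ and $i<d_1$, a coin leads to $o_{i+1}$ or to $o$. From $o_{d_1}$, a complete binary tree of $d_2$ coin flips leads to the vertex $a_1^+$ of one of $2^{d_2}$ arms.
- **Rewards.** The states in the vote of a nest have reward $0$. All others have reward $1$.

The adversary wants the chain to stay in the nests. To mix, the chain must also return to the root and change arms. If the disjoint paths exist, a round trip takes time nearly linear in $L$. Otherwise, inward and outward traffic meet in every copy, and a stationary kernel cannot tell them apart. Appendix E shows that the time is then at least of order $L^2$.

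## 6 Conclusion and Future Work

Stability can be imposed on the adversary at any radius, with a sample size of the same form as in [1]. Efficient algorithms must relax the stability level from $T$ to about $T^2$ in the worst case, and clipped value iteration attains this.

We have not shown that the sample size is minimax optimal or that the factor $1/\varepsilon$ in the slack is necessary. The best slack when $m_\vee\ll t_\vee$ is also open, as is the variant in which the adversary's kernel must be stable under all policies at once.

## References

[1] Z. Chen, S. Wang, N. Si. Sample complexity of distributionally robust average-reward reinforcement learning. NeurIPS, 2025. arXiv:2505.10007.

[2] C. Lu, Z. Chen, N. Si. Distributionally robust average-reward reinforcement learning: finite-sample guarantees under weak communication. arXiv:2609.32727.

[3] Z. Roch, G. Atia, Y. Wang. Model-free robust average-reward reinforcement learning with sample complexity analysis. arXiv:2505.12462.

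[4] Y. Yang, Y. Chen, Y. Chi. Robust average-reward Markov decision processes: minimax-optimal learning via plug-in reductions. arXiv:2608.06545.

[5] Y. Wang, G. Atia. Vector Bellman theory for multichain robust average-reward Markov decision processes. arXiv:2609.28792.

[6] G. Iyengar. Robust dynamic programming. *Math. Oper. Res.* 30, 2005.

[7] W. Wiesemann, D. Kuhn, B. Rustem. Robust Markov decision processes. *Math. Oper. Res.* 38, 2013.

[8] S. Wang, N. Si. Non-rectangular average-reward robust MDPs: optimal policies and their transient values. arXiv:2603.00945.

[9] S. Boyd, P. Diaconis, L. Xiao. Fastest mixing Markov chain on a graph. *SIAM Review* 46, 2004.

[10] J. Tarbouriech, A. Lazaric. Active exploration in Markov decision processes. AISTATS, 2019.

[11] F. Chen, L. Lovász, I. Pak. Lifting Markov chains to speed up mixing. STOC, 1999.

[12] P. Diaconis, D. Stroock. Geometric bounds for eigenvalues of Markov chains. *Ann. Appl. Probab.* 1, 1991.

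[13] C. Pearcy. An elementary proof of the power inequality for the numerical radius. *Michigan Math. J.* 13, 1966.

[14] R. Fruit, M. Pirotta, A. Lazaric, R. Ortner. Efficient bias-span-constrained exploration-exploitation in reinforcement learning. ICML, 2018.

[15] A. Björklund, T. Husfeldt, S. Khanna. Approximating longest directed paths and cycles. ICALP, 2004.

[16] S. Wang, J. Blanchet, P. Glynn. Optimal sample complexity of reinforcement learning for mixing discounted Markov decision processes. arXiv:2302.07477.

[17] S. Fortune, J. Hopcroft, J. Wyllie. The directed subgraph homeomorphism problem. *Theoret. Comput. Sci.* 10, 1980.

[18] D. Levin, Y. Peres. *Markov Chains and Mixing Times*, 2nd ed. AMS, 2017.

# Appendices

## A Basic Properties

**Lemma A.1.** Let $K$ be stochastic and $r\in[0,1]^{\mathbf S}$.

1. If $t(K)\le T$ and $g_K$ is the average reward, then $g_K+u=r+Ku$ for some $u$ with $\operatorname{Span}(u)\le T$.
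2. If $r+Kh\le g+h$ for a scalar $g$, then $\xi V_K\le g+\xi\operatorname{Span}(h)$.
3. Suppose $t(K)\le T$, $dT<1$, and $K'\ge(1-d)K$ is stochastic. Then $t(K')\le T/(1-dT)$ and $|g_{K'}-g_K|\le dT$.

*Proof.* (1) Let $(m,\alpha)$ attain $t(K)$. Then $\operatorname{Span}(K^jr)\le(1-\alpha)^{\lfloor j/m\rfloor}$, so $u=\sum_{j\ge0}(K^jr-g_K)$ works.

(2) The matrix $W=\xi(I-(1-\xi)K)^{-1}$ is stochastic. Applying it to $r\le g+h-Kh$ gives $\xi V_K\le g+\xi(h-WKh)$.

(3) We have $(K')^m\ge(1-d)^mK^m$ and $m\le T$, which gives the first claim. If $\rho'$ is stationary for $K'$, then $g_{K'}-g_K=\rho'(K'-K)u$. Corresponding rows of $K'$ and $K$ are within $d$ in total variation. ∎

**Lemma A.2.** Let $d\in(0,1)$ and $n\ge3d^{-2}\mathfrak p_\wedge^{-1}\log(2|\mathbf S|^2|\mathbf A|/\beta)$. With probability at least $1-\beta$, the following holds for all $(s,a)$. For each $q$ in one of $\mathcal P_{s,a}$ and $\widehat{\mathcal P}_{s,a}$, the other set contains some $q'\ge(1-d)q$. Consequently, for all $h$,
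$$|\widehat\Gamma_{s,a}(h)-\Gamma_{s,a}(h)|\le d\operatorname{Span}(h).$$

*Proof.* The multiplicative Chernoff bound and a union bound give $|\widehat p-p|\le dp$ for all rows. Hence $\widehat p\ge(1-d)p$ and $p\ge(1-d)\widehat p$. Write $\widehat p=(1-d)p+d\nu$ with $\nu$ a probability vector, and put $q'=(1-d)q+d\nu$. Joint convexity gives $D(q'\|\widehat p)\le(1-d)D(q\|p)$. The other direction is symmetric. ∎

## B Uniform Ergodicity of the Whole Uncertainty Set

*Proof of Proposition 4.1.* Fix $\pi$ and put $K=P_\pi$. Let $(m,\alpha,\psi)$ attain $t(K)$ with $m\le m_\vee$.

**Part 1.** It suffices to prove
$$\alpha\ge\mathfrak p_\wedge/m.\tag{B.1}$$
Assume $\alpha<\mathfrak p_\wedge$, since otherwise this is clear. We show that two Doeblin blocks can share one step.

Fix $x$ and let $\nu=K^{m-1}(x,\cdot)$. On the support of $\nu$, define
$$\nu'(z)=\nu(z)\max_{y:K(z,y)>0}\frac{\alpha\psi(y)}{K^m(x,y)}.$$
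Then $\nu'\le\nu$ and $\nu'K\ge\alpha\psi$. Since $K(z,y)/\mathfrak p_\wedge\ge1$ whenever $K(z,y)>0$,
$$|\nu'|\le\sum_{y:K^m(x,y)>0}\ \sum_z\nu(z)\frac{K(z,y)}{\mathfrak p_\wedge}\frac{\alpha\psi(y)}{K^m(x,y)}=\frac{\alpha}{\mathfrak p_\wedge}.$$
It follows that
$$K^{2m-1}(x,\cdot)=\nu'K^m+(\nu-\nu')K^m\ge\alpha\psi K^{m-1}+(1-\alpha/\mathfrak p_\wedge)\alpha\psi.$$
The right side does not depend on $x$ and has mass $\alpha(2-\alpha/\mathfrak p_\wedge)$. By optimality of $(m,\alpha)$, this mass is at most $(2m-1)\alpha/m$. Rearranging gives (B.1).

**Part 2.** Choose $c_0>0$ with $f(w)\ge c_0\min\{(w-1)^2,1\}$ for all $w\ge0$, and let $c=c_0/64$. The likelihood ratio $w=q/p$ of any feasible row then satisfies
$$|w-1|\le\frac1{8\iota},\qquad p[(w-1)^2]\le\frac{\delta}{c_0}.$$
For $s=4\iota$, Taylor's theorem gives $w^{-s}\le1-s(w-1)+2s^2(w-1)^2$.

Let $Z$ be the likelihood ratio of $m$ steps of $Q_\pi$ with respect to $K$. Under $K$, from any initial state,
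$$E[Z^{-s}]\le\exp(2s^2m\delta/c_0)\le e^{\iota}.$$
By (B.1), $\alpha\ge e^{1-\iota}$. Markov's inequality therefore gives $\Pr(Z<\frac12)\le2^{-s}e^\iota\le\alpha/4$.

Hence $Q_\pi^m(x,\cdot)\ge\frac12(\alpha\psi-\nu_x)$ for a measure $\nu_x$ of mass at most $\alpha/4$. Any two rows of $Q_\pi^m$ thus overlap in mass at least $\alpha/4$. So $t_{\rm mix}(Q_\pi)\le7m/\alpha$, and (3.1) completes the proof. ∎

**Sharpness.** The symmetric two-state chain with switching probability $\mathfrak p_\wedge\le\frac12$ has $m_\vee=1$. Its ball contains the identity matrix at a radius $O(\mathfrak p_\wedge)$.

For the other term, take the lazy walk on $\{-N,\dots,N\}$. It has $\mathfrak p_\wedge=\frac14$ and $N\le m_\vee\le t_\vee=O(N^2)$. Away from the origin, change the outward and inward probabilities to $(1\pm\upsilon)/4$, with $\upsilon=2N^{-1}\log N$. This needs radius $O(\upsilon^2)=O(m_\vee^{-1}\log^2m_\vee)$. The origin now has stationary mass $O(N^{-4})$, so the bottleneck ratio bound [18, Chapter 7] gives mixing time $\Omega(N^4)$.

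## C Proof of the Stabilization Theorem

For an operator $A$ on a complex Hilbert space, let $w(A)=\sup_{\|f\|=1}|\langle Af,f\rangle|$ be its numerical radius. Berger's inequality $w(A^j)\le w(A)^j$ [13] and the bound $\|A\|\le2w(A)$ give
$$\|A^j\|\le2w(A)^j.\tag{C.1}$$

**Step 1: a chain with two modes.** Let $b=1/(2t)$. Consider a chain that moves by $R$ in one mode and by $P$ in the other. After each move it leaves the first mode with probability $\xi$, or the second with probability $b$. Take a stationary law of this chain, with components $\lambda,\sigma$:
$$\lambda=(1-\xi)\lambda R+b\,\sigma P,\qquad\sigma=\xi\lambda R+(1-b)\sigma P.\tag{C.2}$$
Comparing masses gives $\xi|\lambda|=b|\sigma|$. Since $\xi\le b/2$,
$$\xi t\le|\sigma|\le\min\{2\xi t,\tfrac13\}.$$

Let $\mu=\lambda+\sigma$ and $\theta_0=\sigma/\mu$, with $\theta_0=1$ where $\mu=0$. Let $Q_0$ be the mixture of $P$ and $R$ with weights $\theta_0$. Then $\mu Q_0=\lambda R+\sigma P=\mu$.

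Put $\ell=\lceil\sqrt{mt}\rceil$ and $\nu=\xi\lambda R$, and note that $\ell\le1/\xi$. Iterating the second equation of (C.2), and using $(1-b)^j\ge\frac12$ for $j\le t$, we obtain
$$\sigma P^j\le2\sigma\quad(j\le t),\qquad\sum_{j<\ell}\nu P^j\le2\sigma.\tag{C.3}$$

**Step 2: the numerical radius.** We claim that, on the mean-zero subspace of $L^2(\mu)$,
$$w(Q_0)\le1-1/\tau,\qquad\tau:=512\ell/\xi.\tag{C.4}$$

Take a complex function $f$ with $\mu[f]=0$ and $\|f\|=1$. Choose $z$ with $|z|=1$ and $\bar z\langle Q_0f,f\rangle\ge0$. Then
$$\mathcal E:=\sum_{x,y}\mu(x)Q_0(x,y)|f(y)-zf(x)|^2=2-2|\langle Q_0f,f\rangle|.$$
The function $e(x)=\sum_yP(x,y)|f(y)-zf(x)|^2$ satisfies $\sigma[e]\le\mathcal E$. For any measure $\chi$, telescoping along a $P$-trajectory and applying Cauchy–Schwarz gives
$$\sum_{x,y}\chi(x)P^j(x,y)|f(y)-z^jf(x)|^2\le j\sum_{i<j}\chi P^i[e].\tag{C.5}$$

First take $\chi=\sigma$ and $j=m$. By (C.3), the right side is at most $2m^2\mathcal E$. By the Doeblin condition and Jensen's inequality, the left side is at least $\alpha\,\sigma[|f-c|^2]$, where $c=\bar z^m\psi[f]$. Hence
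$$\sigma[|f-c|^2]\le2mt\,\mathcal E\le2\ell^2\mathcal E.$$

By (C.3), some $j<\ell$ then has $\nu P^j[|f-c|^2]\le4\ell\mathcal E$. For this $j$ and $\chi=\nu$, the right side of (C.5) is at most $2\ell\mathcal E$. With $c'=\bar z^jc$, these two bounds give $\nu[|f-c'|^2]\le12\ell\mathcal E$. Therefore
$$\Delta^2:=\lambda R[|f-c'|^2]+\sigma P[|f-c|^2]\le\frac{12\ell\mathcal E}{\xi}+4\ell^2\mathcal E\le\frac{16\ell\mathcal E}{\xi}.$$

Now $\mu=\lambda R+\sigma P$, $\mu[f]=0$ and $|c'|=|c|$. So $|c|\,(|\lambda|-|\sigma|)\le\Delta$, which gives $|c|\le3\Delta$. Thus $1=\|f\|\le|c|+\Delta\le4\Delta$. We conclude that $\mathcal E\ge\xi/(256\ell)$, proving (C.4).

Applying (C.1) to centered indicator functions now gives
$$\|Q_0^j(x,\cdot)-\mu\|_{\rm TV}\le\mu(x)^{-1/2}e^{-j/\tau}\qquad\text{if }\mu(x)>0.\tag{C.6}$$
This is weak at states of very small mass. We next modify $Q_0$ at some of those states.

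**Step 3: hitting the heavy states.** Let $a=\xi/(4|\mathbf S|)$ and $B=\{x:\mu(x)\ge a\}$, so that $\mu(B^c)\le\xi/4$. Let $\phi_P$ and $\phi_0$ be the expected hitting times of $B$ under $P$ and $Q_0$.

By (C.3), $\mu\ge\frac12\sigma P^m\ge\frac12|\sigma|\alpha\psi\ge\frac12\xi\psi$. Hence $\psi(B)\ge\frac12$ and $\phi_P\le2t$.

If $f$ vanishes on $B$, then $\|f-\mu[f]\|^2\ge\frac12\|f\|^2$. So (C.4) gives $|\langle Q_0f,f\rangle|\le(1-\frac1{2\tau})\|f\|^2$. Apply (C.1) to the restriction of $Q_0$ to $B^c$. The probability of avoiding $B$ through time $j$, starting from $x$, is then at most $2\mu(x)^{-1/2}e^{-j/(2\tau)}$. Summing the minimum of this bound and $1$ yields
$$\phi_0(x)\le\tau\big(4+\log(1/\mu(x))\big).\tag{C.7}$$

**Step 4: the modified kernel.** Set $\omega=C_0\log(|\mathbf S|/\xi)$, $\Lambda=\tau(4+\omega)$ and $J=\lceil17\Lambda\rceil$. Since $\tau\le512\xi^{-2}$, a sufficiently large absolute constant $C_0$ ensures
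$$a^{-1/2}e^{-\omega}+J|\mathbf S|e^{-\omega}/a\le\xi/4.\tag{C.8}$$
Let $U=\{x:\phi_0(x)>\Lambda+\phi_P(x)\}$. By (C.7), $\mu(U)\le|\mathbf S|e^{-\omega}$. Define $\theta=1$ on $U$ and $\theta=\theta_0$ elsewhere, and let $Q$ be the resulting mixture.

Consider $\phi=\min\{\phi_0,\Lambda+\phi_P\}$. At each state, $Q$ uses the kernel whose term attains this minimum. Hence $Q\phi\le\phi-1$ outside $B$. The expected hitting time of $B$ under $Q$ is therefore at most $\Lambda+2t\le2\Lambda$ from every state.

The chains $Q$ and $Q_0$ can be coupled until they visit $U$. For $x\in B$, stationarity gives $Q_0^i(x,U)\le\mu(U)/a$. So (C.6) and (C.8) imply
$$\|Q^j(x,\cdot)-\mu\|_{\rm TV}\le\xi/4\qquad(x\in B,\ \Lambda\le j\le J).$$
From any state, $Q$ hits $B$ by time $16\Lambda$ with probability at least $\frac78$. Thus every row of $Q^J$ is within $\frac14$ of $\mu$, and $Q^J$ contracts total variation by a factor $\frac12$. It follows that $t_{\rm mix}(Q)\le2J$. By (3.1), $t(Q)\le44J$, which is the claimed bound.

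**Step 5: the average reward.** The same coupling gives $\|\mu Q^J-\mu\|_{\rm TV}\le J\mu(U)$. By contraction, $\|\rho-\mu\|_{\rm TV}\le2J\mu(U)\le\xi/2$. Hence
$$\rho[\theta]\le|\sigma|+\mu(U)+\xi/2\le3\xi t.$$
The first equation of (C.2) gives $\lambda[r]=b\,\sigma P[V_R]\le\xi\max V_R$. Therefore
$$\rho[r]\le\lambda[r]+|\sigma|+\xi/2\le\xi\max V_R+3\xi t.\qquad∎$$

*Proof of Corollary 4.3.* Fix $\pi$. Its robust discounted value $V^\pi$ is attained at all states by one stationary kernel [6]. Apply Theorem 4.2 to that kernel and $P_\pi$. The mixture is feasible because the balls are convex, so $g^\pi_{T_\xi}\le\xi\max V^\pi+3\xi t_\vee$.

Conversely, for any feasible $Q$ with $t(Q_\pi)\le T$, Lemma A.1 gives $\xi V^\pi\le\xi V_{Q_\pi}\le g_Q^\pi+\xi T$. Take the infimum over $Q$, and then maximize both inequalities over $\pi$. ∎

For the statement about ordinary MDPs, let $\pi^*$ be greedy for the given solution of the optimality equation. Apply Theorem 4.2 with $R$ the kernel of $\pi^*$, $P$ the kernel of the mixing policy, reward $1-r_{\pi^*}$ and $\xi=\varepsilon/(7H)$. By Lemma A.1(2), the randomized policy earns at least $\rho[r_{\pi^*}]-\rho[\theta]\ge g^*-\xi H-6\xi t\ge g^*-\varepsilon$.

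## D Sample Complexity Analysis

*Proof of Theorem 4.4.* Work on the event of Lemma A.2 with $d=\varepsilon/(8T)$.

**Step 1: the residual.** Both $\mathcal C_T$ and $\widehat{\mathcal T}$ are monotone and commute with adding constants. They are therefore nonexpansive in the supremum norm, and the iteration is a $\gamma$-contraction. One further iterate would satisfy $\|h_{J+1}-h_J\|_\infty\le\gamma^J\le\varepsilon/16$.

Put $h=h_J$. Clipping ensures $\operatorname{Span}(h)\le T$, so $\|h-\gamma h-\widehat g\|_\infty\le\varepsilon/16$. Together these give
$$\|\mathcal C_T\widehat{\mathcal T}h-h-\widehat g\|_\infty\le\varepsilon/8.\tag{D.1}$$

**Step 2: the returned policy.** Let $Q\in\mathcal P$ have $t(Q_{\widehat\pi})\le T$. Take $u$ from Lemma A.1(1) and put $c=\max(h-u)$. By Lemma A.2,
$$\widehat{\mathcal T}h\le r_{\widehat\pi}+Q_{\widehat\pi}h+\varepsilon/8\le g_Q^{\widehat\pi}+u+c+\varepsilon/8.$$
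The last vector has span at most $T$, so $\mathcal C_T$ fixes it. By monotonicity, it also bounds $\mathcal C_T\widehat{\mathcal T}h$. Evaluating (D.1) at a maximizer of $h-u$ gives $\widehat g\le g_Q^{\widehat\pi}+\varepsilon/4$. Now take the infimum over $Q$.

**Step 3: competing policies.** Fix $\pi$, and let the rows of $R$ attain $\Gamma_{s,\pi(s)}(h)$. Since $\mathcal C_Tv\ge v$, Lemma A.2 and (D.1) give
$$r_\pi+Rh\le h+\widehat g+\varepsilon/4.$$
Apply Theorem 4.2 to $P_\pi$ and $R$ with $\xi=\varepsilon/(8T)$. The mixture is feasible and has minorization time at most $\kappa T$. By Lemma A.1(2), its average reward is at most
$$\widehat g+\varepsilon/4+\xi T+3\xi t_\vee\le\widehat g+3\varepsilon/4.$$
This proves part 1.

**Step 4: exhaustive optimization.** Put $T_1=(1+\varepsilon/4)T$. We have $T/(1-dT)\le T_1$ and $T_1/(1-dT_1)\le(1+\varepsilon)T$. Applying Lemmas A.2 and A.1(3) in both directions gives, for every $\pi$,
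$$g^\pi_{(1+\varepsilon)T}-\varepsilon/4\le\widehat g^{\,\pi}_{T_1}\le g_T^\pi+\varepsilon/8.$$
Part 2 follows from the definition of $\widetilde\pi$. ∎

## E Proof of the Computational Lower Bound

**Parameters.** By the assumption on $\delta$, we can fix a rational $b\in(0,\frac12)$ with two properties. The ball around a fair coin contains all heads probabilities in $[\frac12,\frac12+b]$, and no coin in it gives an outcome probability above $1-b$. Deterministic rows cannot be perturbed. Every kernel in $\mathcal P$ therefore has the nominal support and is irreducible.

Let $G$ have $n_0$ vertices. Take $L=n_0^{\lceil4/\eta\rceil}$, enlarged if necessary to exceed a constant depending on $b$ and $\eta$. Choose $d_2\le N=O(\log L)$ such that
$$(1-b)^{d_2}\le L^{-3},\qquad e^{-Nb^2/2}\le L^{-10}.$$
An arm has $M=Ln_0+1$ vertices, so following a simple path in it takes at most $W=M(N+1)$ steps. Let $d_1$ be the least integer with $2^{d_1}\ge8W$. The MDP has $L^{O(1)}$ states and can be built in polynomial time.

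By Hoeffding's inequality, fair coins select the default edge except with probability $L^{-10}$. Coins with heads probability $\frac12+b$ select the other edge with the same guarantee. Call an exception a *miss*. With probability $1-o(1)$ as $L\to\infty$, no vote started during a period of length $O(W)$ is a miss.

**Step 1: the nominal kernel.** Leaving $\{o_0,\dots,o_{d_1-1}\}$ from $o$ requires $d_1$ consecutive successful flips. Each step inside this set goes to $o$ with probability $\frac12$. Thus, whenever the root coins are fair,
$$\Pr\nolimits_o(X_j=o)\ge\tfrac12(1-j2^{-d_1})\ge\tfrac14\qquad(0\le j\le4W).\tag{E.1}$$
From any state, the nominal chain hits $o$ within $4W$ steps with probability at least $\frac12$. Hence $P^{4W}(x,o)\ge\frac18$ and $t(P)\le32W$.

**Step 2: if the disjoint paths exist.** In each arm, join their copies into a path from $a_1^+$ to the nest and a disjoint return path from $a_L^-$ to $o$. Define $Q$ by setting the coins to select these edges on the two paths, and default edges elsewhere. Keep the root and tree coins fair. The nest's coins are set below.

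Barring misses, a chain in an arm finishes its current vote and reaches $o$ or the start of a nest vote within $2W$ steps. The expected time to reach $o_{d_1}$ from any $o_i$ is at most $2^{d_1+1}\le32W$. A further $2W$ steps then lead to a nest. So there is an absolute integer $C_1$ such that, from any state, a nest vote starts within $C_1W$ steps with probability at least $0.99$.

Put $J=50C_1W$ and $\vartheta=1/(5000C_1M)$. By continuity in the common bias of the nest's coins, we can make each nest vote leave the nest with probability exactly $\vartheta$. The probability of leaving within $J$ steps is at most $\vartheta J/(N+1)=0.01$. Hence the expected average reward over $J$ steps is at most $0.04$ from any state, and $g_Q\le0.1$.

Suppose the first nest vote starts at time $i\le C_1W$. Leaving at the $v$th vote leads, barring misses, to $o$ at time $i+v(N+1)+W'$, where $W'\le W$ is fixed. At least $M$ values of $v$ put this time in $[J-W,J]$. Each of them has probability at least $0.99\vartheta$. With (E.1), this gives
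$$Q^J(x,o)\ge M\vartheta/5\qquad\text{for all }x.$$
The right side is an absolute constant. Hence $t(Q)\le T:=C_2W$ for an absolute integer $C_2\ge32$, and $g_T^*\le0.1$.

**Step 3: if the disjoint paths do not exist.** Let $Q\in\mathcal P$ be arbitrary, with stationary law $\rho$ and average reward $g$. Identify each vertex with the first state of its vote. Within an arm, the successive vertices form a Markov chain that gives positive probability to every edge.

*One copy.* For a vertex $v$ of $G_j$, let $w(v)$ be the probability of leaving $G_j$ through $z_j^+$. From every vertex there is a path to a sink along which $w$ is nondecreasing. Indeed, suppose no sink is reachable in this way, and consider the maximizers of $w$ among the vertices that are. Since $w$ is harmonic, they form a closed set, which contradicts irreducibility. Likewise, there is a path to a sink along which $w$ is nonincreasing.

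If $w(a_j^+)>w(a_j^-)$, the nondecreasing path from $a_j^+$ ends at $z_j^+$, the nonincreasing path from $a_j^-$ ends at $z_j^-$, and they are disjoint. Therefore
$$x_j:=w(a_j^+)\le w(a_j^-)=:y_j.\tag{E.2}$$

*One arm.* Let $u(v)$ be the probability of reaching the nest before $o$. Put
$$D_j=u(z_j^+)-u(z_j^-),\qquad\Delta_j=u(a_j^+)-u(z_j^-),\qquad\varphi_j=\rho(a_j^+).$$
On $G_j$ we have $u=u(z_j^-)+wD_j$. Also $u(a_{j+1}^+)=u(z_j^+)$ and $u(z_{j+1}^-)=u(a_j^-)$. Hence
$$\Delta_j=x_jD_j,\qquad\Delta_{j+1}=(1-y_j)D_j\quad(j<L).$$

Visits to $a_{j+1}^+$ and to $a_j^-$ alternate, so both have frequency $\varphi_{j+1}$. Counting exits through $z_j^+$ gives $\varphi_{j+1}=x_j\varphi_j+y_j\varphi_{j+1}$. Consequently, $\varphi_j\Delta_j$ does not depend on $j$. Since $u(z_1^-)=0$, its value is $F_{\rm arm}=\varphi_1u(a_1^+)>0$. This is the frequency of passages from $o$ to this nest, and so also of passages back.

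In particular, $\Delta_j$ and $D_j$ are positive, and (E.2) gives $u(a_j^+)\le u(a_j^-)=u(z_{j+1}^-)$. The intervals $[u(z_j^-),u(a_j^+)]\subseteq[0,1]$ therefore have disjoint interiors, so $\sum_j\Delta_j\le1$. By Cauchy–Schwarz,
$$L^2\le\sum_j\frac1{\Delta_j}=\frac1{F_{\rm arm}}\sum_j\varphi_j.$$
Every state $a_j^+$ has reward $1$. Summing over arms, the total frequency $F$ of passages from a nest to $o$ satisfies $F\le g/L^2$.

*The minorization time.* Suppose $Q^m(x,\cdot)\ge\alpha\psi$ for all $x$. In stationarity, the probability of starting in a nest's vote and hitting $o$ by time $m$ is at most $mF$. These states have total mass $1-g$. So one of them, say $x$ in arm $A$, hits $o$ by time $m$ with probability at most $mF/(1-g)$. The only exit from $A$ leads to $o$, and each descent of the tree enters $A$ with probability at most $L^{-3}$. Thus
$$\alpha\le Q^m(x,A^c)+Q^m(o,A)\le\frac{mF}{1-g}+\frac m{L^3},$$
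which gives
$$\frac1{t(Q)}\le\frac{g}{(1-g)L^2}+\frac1{L^3}.$$

If $g\le0.9$, it follows that $t(Q)\ge L^2/10$. On the other hand, $T=O(L^{1+\eta/4}\log L)$, so $T^{2-\eta}<L^2/10$ for large $L$. Hence $g^*_{T^{2-\eta}}\ge0.9$. With Step 2, this proves part 1 of Theorem 4.5.

**Step 4: policy learning.** Add a second action, identical to the first except at $o$, where it stays at $o$ with reward $\frac12$. Under a policy that uses it at $o$, the nominal minorization time is at most $8W$, and every kernel in the ball has average reward $\frac12$. All other policies induce the chain analyzed above.

Suppose $g_T^\pi\ge g^*_{T^{2-\eta}}-\frac13$. If the disjoint paths exist, $\pi$ must stay at $o$, because $0.1<\frac12-\frac13$. If they do not, $\pi$ cannot stay at $o$, because $\frac12<0.9-\frac13$. So $\pi(o)$ decides the instance, which proves part 2. ∎
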